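\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\renewcommand{\thesubsection}{(\alph{subsection})}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{test}{Hypothesis Test}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\AICc}{\mathrm{AICc}}
\newcommand{\MSC}{\mathrm{MSC}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\OD}{\mathrm{OD}}
\newcommand{\FD}{\mathrm{FD}}

\title{Elementary proofs for the comparison of\\ normal regression models by the AIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two regression models fitted to data with error bars are often compared through the difference of their Akaike Information Criterion (AIC) values. Maier (2013) showed that for mis-specified normal linear models this difference is exactly unbiased and, under growth conditions, asymptotically normal. His proof of normality estimates cumulants of every order. Here both results are proved in a few lines, and the only moment formula used is the one for the mean squared length of a normal vector. One of his hypotheses is removed and the other two are weakened. The argument also validates his significance test when the variance of the difference is estimated. Finally, his asymptotic formulas for data without error bars are corrected: for a fixed number of parameters, the shift in the AICc due to mis-specification is bounded.
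\end{abstract}

\section{Introduction}

\subsection{Background and overview}

A scientist who has fitted two models to one data set may prefer the one with the smaller AIC (Akaike 1973). But the AIC is random, and a second experiment could reverse the ranking. To judge an observed difference one needs to know what it estimates and how it fluctuates. One needs this even when the models are not nested and neither is true.

For large samples, tests of whether two models are equally far from the truth were developed by Linhart (1988), Vuong (1989) and Commenges et al.\ (2008). Efron (1984) compared non-nested linear models using the bootstrap. Maier (2013) treated normal linear models with fixed designs and a known error variance. He showed that the AIC then needs no small-sample correction, whatever the mis-specification (his Corollary~3.3), and that the difference of two AIC values is asymptotically normal (his Theorem~3.6). The latter is the basis of his significance test, and we take it as his main theorem.

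We know of two earlier routes to it. Maier's own uses the formula for the cumulants of a normal quadratic form, a trace inequality to bound them at every order, and the moment convergence theorem. The result is also a special case of a theorem of Bellec \& Zhang (2023), who approximate variables $z^tf(z)-\operatorname{div}f(z)$ by linear functions of a standard normal vector~$z$. That route goes through the second-order Stein formula (Bellec \& Zhang 2021) and the Gaussian Poincar\'e inequality.

Our proof needs none of these tools. The AIC difference contains a term that is linear in the noise, and hence exactly normal. The variance of the rest is found in one line, by comparing the data with an independent replicate and factoring a difference of squares. The same replicate, with Pythagoras' theorem, gives the unbiasedness of the AIC.

The ideas used are old, and what is offered here is the short proof that results from combining them. Approximation by a linear term goes back at least to Hoeffding (1948). It is the principle behind Bellec and Zhang's theorem, and a linear-plus-quadratic decomposition underlies Shi's (2015) analysis of Vuong's test. Symmetrizing with an independent copy is a standard decoupling device (de la Pe\~na \& Gin\'e 1999). Replicate data are also customary in defining prediction error (Efron 2004), and appear in Maier's general framework.

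The replicate is introduced in \S\,2. Unbiasedness is proved in \S\,3$a$, and the main theorem, Theorem~\ref{thm:main}, in \S\,3$b$. In \S\,4 we turn to Maier's remaining principal result, his Theorem~4.3 on data without error bars. Its claims about mis-specified models are false as stated, and we prove a corrected version. The proofs are compared in \S\,5. No result of Maier's paper is assumed.

\subsection{Regression basics}

The data are $y=y_0+\sigma_0z$, where $y_0\in\mathbb R^n$ is arbitrary, $\sigma_0>0$ and $z\sim N(0,I_n)$. In units of the error bar they are
\[
x:=y/\sigma_0=\mu+z,\qquad \mu:=y_0/\sigma_0 .
\]
A candidate model is a family $N(X\beta,\sigma^2I_n)$, where $X$ is a fixed $n\times k$ matrix of rank $k<n$. Let $P$ be the orthogonal projection onto its column space, and put $Q=I_n-P$. The fitted mean is $Py$, and the residual sum of squares is $\RSS=|Qy|^2$. The mis-specification of the model is measured by $\lambda:=|Q\mu|^2$. When $\sigma^2$ is specified in advance,
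\[
\AIC=\RSS/\sigma^2+2k .
\]
When it is estimated by $\hat\sigma^2=\RSS/n$, the corrected criterion of Sugiura (1978) and Hurvich \& Tsai (1989) is
\[
\AICc=n\ln\hat\sigma^2+\frac{2n(k+1)}{n-k-2}.
\]

Three textbook facts will be used. First, linear functions of a normal vector are normal, and are independent if uncorrelated. Second, if $u\sim N(m,cI_n)$ and $M$ is any matrix with $n$ columns, then expanding the square gives
\begin{equation}\label{eq:ms}
E\,|Mu|^2=|Mm|^2+c\tr(M^tM).
\end{equation}
The third is Slutsky's lemma: if $Z_n\sim N(0,1)$, and $R_n\to0$ and $S_n\to1$ in probability, then $(Z_n+R_n)/S_n\to N(0,1)$ in distribution.

\section{Discrepancies and a replicate}

Let $y'$ be an independent copy of $y$, and let $E'$ denote averaging over $y'$ alone. The fitted density $\hat f$ is that of $N(Py,vI_n)$, where $v$ is $\sigma^2$ or $\hat\sigma^2$ according to the case. Its fitted and overall Kullback--Leibler discrepancies are $\FD=-\ln\hat f(y)$ and $\OD=-E'\ln\hat f(y')$. Explicitly,
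\begin{equation}\label{eq:disc}
2\,\FD=n\ln(2\pi v)+\frac{|Qy|^2}{v},\qquad
2\,\OD=n\ln(2\pi v)+\frac{E'|y'-Py|^2}{v}.
\end{equation}
Models are to be ranked by $E\,\OD$. We keep Maier's terminology.

\begin{definition}
The \emph{unbiasing term} of a model is $B=E[\OD-\FD]$. Its \emph{model-selection criterion} is $\MSC=2\,\FD+2B$, which has expectation $2E\,\OD$.
\end{definition}

The prediction error is a sum of two orthogonal vectors,
\[
y'-Py=Qy'+P(y'-y).
\]
The first is distributed as the residual $Qy$. In the second, $y'-y\sim N(0,2\sigma_0^2I_n)$. Since $\tr P=k$, Pythagoras' theorem and (\ref{eq:ms}) give
\begin{equation}\label{eq:pyth}
E\,|y'-Py|^2=E\,|Qy|^2+2k\sigma_0^2 .
\end{equation}

\section{Data with error bars}

In this section the model variance is specified in advance. We find what the AIC estimates, and then how a difference of AIC values fluctuates.

\subsection{The unbiasing term}

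\begin{theorem}\label{thm:unb}
For every $n>k$, every $y_0$ and every specified $\sigma^2>0$, one has $B=k\sigma_0^2/\sigma^2$. In particular, if $\sigma^2=\sigma_0^2$ then $\MSC=\AIC+n\ln(2\pi\sigma_0^2)$.
\end{theorem}

\begin{proof}
Put $v=\sigma^2$ in (\ref{eq:disc}), subtract, and apply (\ref{eq:pyth}).
\end{proof}

This is Maier's Corollary~3.3, up to an additive constant common to all models. It is equivalent to the unbiasedness of the $C_p$ statistic of Mallows (1973). Maier obtains it by finding the distributions of $\OD$ and $\FD$, taking their means and cancelling~$\lambda$. Above, neither mean is evaluated. Mis-specification plays no part because $y_0$ is absent from $y'-y$, and the factor $2$ in the penalty arises because this difference has twice the variance of~$y$.

\begin{remark}
The distributions can also be read from (\ref{eq:disc}), since $|Qy|^2\sim\sigma_0^2\chi^2_{n-k}(\lambda)$ and $E'|y'-Py|^2=\sigma_0^2(n+\lambda+|Pz|^2)$. The random part of $\OD$ is thus a multiple of a central $\chi_k^2$. The non-central $\chi_k^2(\lambda)$ in Maier's Theorems~3.1 and~4.1 should read $\lambda+\chi_k^2$, which has the same mean.
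\end{remark}

\subsection{Normality of the AIC difference and the significance test}

Take two candidate models with $\sigma^2=\sigma_0^2$. Let them have dimensions $k_l$, residual projections $Q_l$ and mis-specifications $\lambda_l$, for $l=1,2$. Put
\[
A:=Q_2-Q_1,\qquad a:=|A\mu|,\qquad \tau:=\tr A^2 .
\]
The statistic of interest is
\begin{equation}\label{eq:delta}
\Delta:=\AIC^2-\AIC^1=x^tAx+2(k_2-k_1).
\end{equation}
Its mean is $\lambda_2-\lambda_1+k_2-k_1$, by (\ref{eq:ms}) with $M=Q_l$. The formula for its variance is classical, and the replicate gives a short derivation.

\begin{theorem}\label{thm:var}
$\Var\Delta=4a^2+2\tau$, and $\Var(z^tAz)=2\tau$.
\end{theorem}

\begin{proof}
Let $x'=y'/\sigma_0$. The vectors $x-x'\sim N(0,2I_n)$ and $x+x'\sim N(2\mu,2I_n)$ are uncorrelated, hence independent. As $A$ is symmetric, $x^tAx-x'^{\,t}Ax'=(x+x')^tA(x-x')$. Applying (\ref{eq:ms}) first to $x-x'$ and then to $x+x'$,
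\[
\Var(x^tAx)=\tfrac12E\bigl[\{(x+x')^tA(x-x')\}^2\bigr]=E\,|A(x+x')|^2=4a^2+2\tau .
\]
The second claim is the case $\mu=0$.
\end{proof}

Now let the true model and the two candidates depend on $n$. The dimensions $k_1,k_2$ need not be bounded.

\begin{definition}
The sequence satisfies \emph{Maier's conditions} if $\sigma_0$ is fixed and there are constants $c,C>0$ such that, for all large $n$,
\[
\text{(i) } y_0^tA^2y_0\ge cn,\qquad
\text{(ii) } \lambda_1,\lambda_2\le Cn,\qquad
\text{(iii) } \tr A^2\le C .
\]
\end{definition}

Conditions (i) and (ii) are his `asymptotically separate mis-specification', and (iii) is his trace condition. Because $y_0^tA^2y_0=\sigma_0^2a^2$, conditions (i) and (iii) alone give $\tau/a^2=O(1/n)$.

\begin{theorem}\label{thm:main}
Suppose that $a>0$ for large $n$ and that $\tau/a^2\to0$, as is the case under Maier's conditions. Then $(\Delta-E\Delta)/(\Var\Delta)^{1/2}\to N(0,1)$ in distribution.
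\end{theorem}

\begin{proof}
Substitute $x=\mu+z$ in (\ref{eq:delta}), subtract the mean and divide by $2a$:
\begin{equation}\label{eq:split}
\frac{\Delta-E\Delta}{2a}=\frac{(A\mu)^tz}{|A\mu|}+\frac{z^tAz-E[z^tAz]}{2a}.
\end{equation}
The first term on the right is exactly $N(0,1)$. By Theorem~\ref{thm:var}, the second has mean square $\tau/(2a^2)$, so it tends to zero in probability; and $\Var\Delta/(2a)^2=1+\tau/(2a^2)\to1$. Slutsky's lemma completes the proof.
\end{proof}

In practice $a$ is unknown. Maier estimates $\Var\Delta$ by
\[
\hat V:=4|Ax|^2-2\tau,
\]
which is unbiased by (\ref{eq:ms}). His Corollary~3.7 is the first of the two limits below. The second is the one that his test requires.

\begin{corollary}\label{cor:test}
Assume the hypothesis of Theorem~\ref{thm:main}, and the null hypothesis $H_0$ that $E\,\OD^1=E\,\OD^2$ for every $n$. Then $\Pr(\hat V>0)\to1$, and in distribution
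\[
\Delta/(\Var\Delta)^{1/2}\to N(0,1),\qquad \Delta/\hat V^{1/2}\to N(0,1),
\]
the last ratio being defined arbitrarily when $\hat V\le0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:unb}, $H_0$ says that $E\Delta=0$, so the first limit is Theorem~\ref{thm:main}. By the triangle inequality, $|Ax|/a$ differs from $1$ by at most $|Az|/a$, whose mean square is $\tau/a^2$. Hence $\hat V/(2a)^2\to1$ in probability. Apply Slutsky's lemma to (\ref{eq:split}).
\end{proof}

Under the hypothesis of Theorem~\ref{thm:main}, the following test therefore has asymptotic level~$\alpha$.

\begin{test}[Maier 2013]
Reject $H_0$ if $\hat V>0$ and $|\Delta|/\hat V^{1/2}$ exceeds the $1-\alpha/2$ quantile of $N(0,1)$.
\end{test}

\begin{remark}
The corollary concerns non-nested models, whether under our hypothesis or Maier's. For if model~2 is properly contained in model~1, then $A$ is a projection and $H_0$ forces $a^2=\lambda_2-\lambda_1=k_1-k_2=\tau$. Theorem~\ref{thm:main} itself applies to nested and non-nested models alike.
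\end{remark}

\section{Data without error bars}

We return to a single model, and now let $v=\hat\sigma^2$. Nothing in this section is needed for the main theorem. From $\MSC$ we drop the constant $n(1+\ln2\pi)$, so that $\MSC=n\ln\hat\sigma^2+2B$. The value of $B$ under mis-specification has been studied by Sawa (1978), Hurvich \& Tsai (1991) and Noda et al.\ (1996). For estimators that allow for it, see Fujikoshi \& Satoh (1997) and Wakaki \& Yanagihara (2025).

\begin{theorem}\label{thm:B}
Let $n\ge k+5$ and $s:=n-k-2+\lambda$. Then
\[
B=\frac ns\bigl[k+1+\lambda(n+k+\lambda)J\bigr]
\quad\text{for some $J$ with}\quad
\frac1{s(s+2)}\le J\le\frac1{(s-2)^2}.
\]
\end{theorem}

\begin{proof}
The vectors $y'$, $Py$ and $Qy$ are independent, so $y'-Py$ is independent of $\hat\sigma^2$. By (\ref{eq:pyth}) and (\ref{eq:ms}), its mean squared length is $\sigma_0^2(n+k+\lambda)$. Thus (\ref{eq:disc}) gives
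\begin{equation}\label{eq:B}
2B=n\bigl[(n+k+\lambda)h-1\bigr],\qquad h:=E\,|Qx|^{-2}.
\end{equation}
As shown in Appendix~A,
\begin{equation}\label{eq:h}
h=\int_0^{1/2}w(u)\,du,\qquad w(u):=(1-2u)^{(n-k-4)/2}e^{-\lambda u}.
\end{equation}
Set $J:=\int_0^{1/2}u\,w(u)\,du$. The function $(1-2u)w(u)$ falls from $1$ to $0$ on $[0,\frac12]$ and has derivative $-(s-2\lambda u)w(u)$. Hence $sh=1+2\lambda J$. Inserting this in (\ref{eq:B}), with $n+k+\lambda=s+2(k+1)$, gives the formula for $B$. Finally, $1-2u\le e^{-2u}$ implies
\[
(1-2u)^{(s-2)/2}\le w(u)\le e^{-(s-2)u}.
\]
Multiply by $u$ and integrate, extending the right-hand integral to $[0,\infty)$, to get the bounds on~$J$.
\end{proof}

\begin{theorem}\label{thm:shift}
Fix $k$ and put $q:=\lambda/(n+\lambda)$. As $n\to\infty$, uniformly in $\lambda\ge0$,
\[
\MSC=\AICc-2q(k+q)+O(q/n).
\]
\end{theorem}

\begin{proof}
Each of $s$, $s\pm2$ and $n+k+\lambda$ equals $(n+\lambda)(1+O(1/n))$, uniformly in $\lambda$. So by Theorem~\ref{thm:B},
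\begin{align*}
B-\frac{n(k+1)}{n-k-2}
&=-\frac{(k+1)n\lambda}{(n-k-2)s}+\frac{n\lambda(n+k+\lambda)J}{s}\\
&=-(k+1)q+q(1-q)+O(q/n).
\end{align*}
The left side is $(\MSC-\AICc)/2$.
\end{proof}

When $\lambda=0$, equations (\ref{eq:B}) and (\ref{eq:h}) give $\MSC=\AICc$ exactly for every $n\ge k+3$, as Maier states. In his three mis-specified regimes, the leading terms of $\MSC-\AICc$ compare as follows. (He refers the last two to the uncorrected AIC, which differs from the AICc by only $O(1/n)$.)
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
regime & Maier's Theorem 4.3 & Theorem~\ref{thm:shift} above\\
\hline
$\lambda\to\lambda_0$ & $-\lambda_0(2k+\lambda_0)/n$ & $-2k\lambda_0/n$\\
$\lambda\sim b\,n^{1/2}$ & $-b^2$ & $-2kb/n^{1/2}$\\
$\lambda\sim b\,n$ & grows with $n$ & $-2q(k+q)$, with $q=b/(1+b)$\\
\hline
\end{tabular}
\end{center}
The middle column is what results if the power series for $h$ in $\lambda$ is cut off after its linear term. The omitted terms are not negligible in any of the three regimes.

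The leading order of Theorem~\ref{thm:shift} is not new. With $\rho=1-q$ it reads $2B=2(k+2)\rho-2\rho^2+O(1/n)$, which is the penalty of Sawa (1978).

\section{Summary and discussion}

Maier's limit theorem has been reduced to two displayed lines: the variance computation in Theorem~\ref{thm:var} and the decomposition (\ref{eq:split}). In his proof the normal law is identified through its moments, so all higher cumulants must be controlled. In ours a standard normal variable is present for every $n$, and only one variance must be controlled. No diagonalization, characteristic function, integration by parts or central limit theorem is needed. The proof also shows that the upper bounds on $\lambda_1,\lambda_2$ are superfluous, and that the other two hypotheses are needed only to make $\tau/a^2$ small. The same ratio governs the error of the variance estimate.

For data without error bars, mis-specification does shift the AICc by an unknown amount. But for fixed $k$ the shift lies between $-2(k+1)$ and $0$, up to $O(1/n)$. It can be comparable to the usual penalty, and it cannot grow without bound.

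\section*{Appendix A. The reciprocal of a non-central chi-squared variable}

We verify (\ref{eq:h}) by integrating a Laplace transform, a method described by Cressie et al.\ (1981). For $Z\sim N(0,1)$, $m\in\mathbb R$ and $t\ge0$, completing the square gives
\[
E\,e^{-t(m+Z)^2}=(1+2t)^{-1/2}e^{-m^2t/(1+2t)}.
\]
In an orthonormal basis of the range of $Q$, the vector $Qx$ has $n-k$ independent coordinates of this form, and their squared means sum to $\lambda$. By Tonelli's theorem,
\[
h=\int_0^\infty E\,e^{-t|Qx|^2}\,dt=\int_0^\infty(1+2t)^{-(n-k)/2}e^{-\lambda t/(1+2t)}\,dt .
\]
Put $u=t/(1+2t)$, so that $1+2t=(1-2u)^{-1}$ and $dt=(1-2u)^{-2}du$. This yields (\ref{eq:h}), which is finite for $n\ge k+3$. Two-sided bounds on $h$ akin to those in Theorem~\ref{thm:B} were used by Casella \& Hwang (1982).

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
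\item Akaike, H. 1973 Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, pp.~267--281. Budapest: Akad\'emiai Kiad\'o.
\item Bellec, P. C. \& Zhang, C.-H. 2021 Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann.\ Statist.} \textbf{49}, 1864--1903. arXiv:1811.04121.
\item Bellec, P. C. \& Zhang, C.-H. 2023 De-biasing convex regularized estimators and interval estimation in linear models. \emph{Ann.\ Statist.} \textbf{51}, 391--436. arXiv:1912.11943.
\item Casella, G. \& Hwang, J. T. 1982 Limit expressions for the risk of James--Stein estimators. \emph{Canad.\ J. Statist.} \textbf{10}, 305--309.
\item Commenges, D. et al.\ 2008 Estimating a difference between Kullback--Leibler risks by a normalized difference of AIC. arXiv:0807.4086.
\item Cressie, N., Davis, A. S., Folks, J. L. \& Policello, G. E. 1981 The moment-generating function and negative integer moments. \emph{Amer.\ Statist.} \textbf{35}, 148--150.
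\item de la Pe\~na, V. H. \& Gin\'e, E. 1999 \emph{Decoupling: from dependence to independence}. New York: Springer.
\item Efron, B. 1984 Comparing non-nested linear models. \emph{J. Amer.\ Statist.\ Assoc.} \textbf{79}, 791--803.
\item Efron, B. 2004 The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer.\ Statist.\ Assoc.} \textbf{99}, 619--632.
\item Fujikoshi, Y. \& Satoh, K. 1997 Modified AIC and $C_p$ in multivariate linear regression. \emph{Biometrika} \textbf{84}, 707--716.
\item Hoeffding, W. 1948 A class of statistics with asymptotically normal distribution. \emph{Ann.\ Math.\ Statist.} \textbf{19}, 293--325.
\item Hurvich, C. M. \& Tsai, C.-L. 1989 Regression and time series model selection in small samples. \emph{Biometrika} \textbf{76}, 297--307.
\item Hurvich, C. M. \& Tsai, C.-L. 1991 Bias of the corrected AIC criterion for underfitted regression and time series models. \emph{Biometrika} \textbf{78}, 499--509.
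\item Linhart, H. 1988 A test whether two AIC's differ significantly. \emph{South African Statist.\ J.} \textbf{22}, 153--161.
\item Maier, R. S. 2013 Information criteria for deciding between normal regression models. arXiv:1305.5493.
\item Mallows, C. L. 1973 Some comments on $C_p$. \emph{Technometrics} \textbf{15}, 661--675.
\item Noda, K., Miyaoka, E. \& Itoh, M. 1996 On bias correction of the Akaike information criterion in linear models. \emph{Comm.\ Statist.\ Theory Methods} \textbf{25}, 1845--1857.
\item Sawa, T. 1978 Information criteria for discriminating among alternative regression models. \emph{Econometrica} \textbf{46}, 1273--1291.
\item Shi, X. 2015 A nondegenerate Vuong test. \emph{Quant.\ Econ.} \textbf{6}, 85--121.
\item Sugiura, N. 1978 Further analysis of the data by Akaike's information criterion and the finite corrections. \emph{Comm.\ Statist.\ Theory Methods} \textbf{7}, 13--26.
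\item Vuong, Q. H. 1989 Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} \textbf{57}, 307--333.
\item Wakaki, H. \& Yanagihara, H. 2025 Complete bias modification of model risk based on KL divergence. Technical Report 25-08, Hiroshima Statistical Research Group.
\end{list}

\end{document}
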